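# Spectral Regularization for Support Estimation from Corrupted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn the support of a probability distribution when an adversary has replaced $m$ of the $n$ sample points and moved the others by at most $\delta$ in root mean square kernel distance. De Vito, Rosasco and Toigo described the support as a level set of a function $F_\rho$, and proved that spectral regularization recovers $F_\rho$ from clean independent samples. We propose a median of Tikhonov estimators computed on subsamples, whose only parameters are the bounds $m$ and $\delta$. For completely regular kernels and stationary ergodic samples, it is universally consistent as soon as $m/n\to0$ and $\delta\to0$. For independent samples, under a source condition of order $s\in(0,1)$, its uniform error is at most of order
$$\Big(\frac{m+\log n}{n}\Big)^{s/(1-s)}+\delta^{2s/(1+s)}.$$
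The first term is minimax optimal for the Laplacian kernel. We construct a completely regular kernel for which the whole bound is optimal, and for which no monotone spectral filter applied to the full sample attains it.

## 1 Introduction

This paper is concerned with estimating the support of an arbitrary distribution from data that cannot be fully trusted. The question arises in novelty detection, where the training set may already contain anomalies. The support is very sensitive to such errors, since any positive mass is enough to enlarge it.

The classical support estimator is a union of balls around the data [5]. De Vito, Rosasco and Toigo [1] introduced a kernel approach which needs neither a density nor a reference measure. For a *completely regular* kernel, the support is the set $\{F_\rho=1\}$, where $F_\rho$ is determined by the null space of an integral operator. Their main theorem says that a Tikhonov estimator converges to $F_\rho$ almost surely, uniformly on compact sets.

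In [2] the same authors added a data driven threshold and the rate $n^{-s/(2s+b+1)}$, under a source condition of order $s$ and eigenvalue decay $j^{-1/b}$. The subspace bounds of Rudi, Canas and Rosasco [3] give $(\log n/n)^s$ under the same source condition, and further filters are treated in [4]. Related estimators based on Christoffel functions are analyzed in [6, 7]. All these results assume an exact independent sample. Robust estimators based on distance functions are known [8, 9], but they do not estimate $F_\rho$.

We allow both outliers and perturbations of all the points, as in the model of local and global corruptions of [10]. Our contribution has two parts.

- We construct an estimator and prove a finite sample bound for it which holds for every distribution. The bound gives universal consistency from corrupted ergodic samples. For independent samples under the source condition, it gives the rate in the abstract without knowledge of $s$. Even on clean data, the exponent $s/(1-s)$ exceeds those of [2, 3].
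- We prove matching lower bounds, to our knowledge the first for the estimation of $F_\rho$. We also show that the algorithm of [1] has to be modified to reach them. With a fraction $\epsilon$ of outliers, in the worst case over kernels, Tikhonov regularization errs by at least order $\epsilon^{s/(1+s)}$ and any monotone filter by at least order $\epsilon^s$. The optimal dependence is $\epsilon^{s/(1-s)}$.

Section 2 fixes the framework and Section 3 presents the algorithm. Sections 4 and 5 contain the upper and lower bounds. All proofs are in the supplementary material at the end.

## 2 Completely regular kernels and corrupted samples

Let $(X,\rho)$ be a probability space and $K$ a real or complex reproducing kernel on $X$, with Hilbert space $\mathcal H$. Write $K_x=K(\cdot,x)$ and $d_K(x,y)=\|K_x-K_y\|$. Following [1], $\mathcal H$ is *completely regular* if $d_K$ is a metric and, for each closed set $C$ and each $x\notin C$, some $f\in\mathcal H$ vanishes on $C$ but not at $x$. An example is the Laplacian kernel $e^{-|x-y|}$ on $\mathbb R^d$. We keep the assumption of [1] throughout.

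**Assumption 1.** *$K$ is measurable, $K(x,x)=1$ for all $x$, and $\mathcal H$ is separable and completely regular.*

We use the following facts from [1, 2]. The support $X_\rho$ of $\rho$ in the separable metric space $(X,d_K)$ has measure one. Let $P$ be the projection onto the closed span of $\{K_y:y\in X_\rho\}$, and set
$$T=\int K_y\otimes K_y\,d\rho(y),\qquad T_n=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad F_\rho(x)=\|PK_x\|^2 .$$
Then $\ker T=\ker P$ and $X_\rho=\{F_\rho=1\}$.

The sample $x_1,\dots,x_n$ is not observed. We only see a corrupted version of it.

**Definition 1.** *The points $z_1,\dots,z_n\in X$ are an $(m,\delta)$-corruption of $x_1,\dots,x_n$ if there is a set $\mathcal G$ of at least $n-m$ indices with*
$$\frac1n\sum_{i\in\mathcal G}d_K(x_i,z_i)^2\le\delta^2 .$$

The corruption may depend in any way on $\rho$ and on the whole sample. Our bounds are expressed through
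$$B_x(\lambda)=\langle\lambda(T+\lambda)^{-1}PK_x,PK_x\rangle,\qquad \beta(\lambda)=\sup_{y\in X_\rho}B_y(\lambda),\qquad \mathcal D(\mu)=\int_0^{1/\mu}\beta(1/t)\,dt .$$
Here $B_x(\lambda)$ is the bias of Tikhonov regularization at $x$, and it decreases to zero as $\lambda\downarrow0$. The quantity $\mathcal D$ acts as an effective dimension. Since $\beta$ is nondecreasing and at most one,
$$\beta(\mu)/\mu\le\mathcal D(\mu)\le1/\mu. \tag{1}$$

## 3 A Median Spectral Algorithm for Learning the Support

A random subsample of size $n/(8m)$ usually contains no outlier. This suggests computing spectral estimators on such subsamples and taking their median. The principle is that of random sample consensus [11] and median bagging [12], and a median of distance functions over blocks is used in [9]. To obtain the optimal rate we need a sharp bound on what a small subsample can learn.

### 3.1 An Inequality for the Expected Residual

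Operator concentration on each subsample would lose a logarithmic factor. The next result avoids this loss.

**Proposition 1.** *Let $\pi$ be a finitely supported probability measure on $X$, and set*
$$U=\int K_y\otimes K_y\,d\pi(y),\qquad \psi(t)=\max_{y\in\operatorname{supp}\pi}\langle(I+tU)^{-1}K_y,K_y\rangle .$$
*Let $U_N$ be the empirical version of $U$ from $N$ independent draws. If $\lambda,t>0$ satisfy $\lambda t+\frac2N\int_0^t\psi\le1$, then*
$$\mathbb E\big[\lambda(U_N+\lambda)^{-1}\big]\preceq(I+tU)^{-1}.$$

The proof follows the expected residual one draw at a time, an idea used for adaptively chosen pivots in [14]. Similar recursions appear as approximations to learning curves in [15]. See [16] for other in-expectation bounds without logarithms.

### 3.2 The Median of Tikhonov Estimators

Fix an integer $1\le m\le n/8$ and $\delta\ge0$. Clean data are covered by $m=1$, $\delta=0$. Let $N=\lfloor n/(8m)\rfloor$. For $S=(i_1,\dots,i_N)\in\{1,\dots,n\}^N$, let $\mathbf K_S$ be the kernel matrix of $z_{i_1},\dots,z_{i_N}$, and let $\mathbf k_x=(K(z_{i_l},x))_l$. The Tikhonov estimator of [1] on this subsample is
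$$F_{S,\lambda}(x)=\mathbf k_x^*(\mathbf K_S+N\lambda)^{-1}\mathbf k_x .$$
We define
$$F_S(x)=\sup_{\lambda>0}\Big\{F_{S,\lambda}(x)-\frac{8\delta^2}{\lambda}\Big\},\qquad \hat F(x)=\operatorname*{median}_S F_S(x), \tag{2}$$
where $S$ is uniformly distributed and we take the lower median. The penalty is akin to robust least squares [13]. The supremum is a concave problem in the single variable $1/\lambda$. Like each $F_{S,\lambda}$, the functions $F_S$ and $\hat F$ take values in $[0,1]$ and are 2-Lipschitz for $d_K$.

The support is estimated by
$$\hat X=\{\hat F\ge1-\hat\tau\},\qquad \hat\tau=\min\big\{\tau\ge0:\ \#\{i:\hat F(z_i)<1-\tau\}\le\tau n\big\}.$$

## 4 Theoretical Analysis: Universal Consistency and Rates

Our first result makes no assumption on $\rho$.

**Theorem 1.** *Let $x_1,\dots,x_n\in X_\rho$, and let $\hat F$ be computed from any $(m,\delta)$-corruption of them. Then $\hat F\le F_\rho$ on $X$. If $\mu>0$ satisfies*
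$$T_n+\mu\succeq\tfrac12(T+\mu)\qquad\text{and}\qquad256\,m\,\mathcal D(\mu)\le n, \tag{3}$$
*then*
$$F_\rho(x)-\hat F(x)\le\inf_{\nu\ge\mu}\Big\{32B_x(\nu)+\frac{64\delta^2}{\nu}\Big\}\qquad\text{for all }x\in X. \tag{4}$$
*Suppose the $x_i$ are i.i.d. with law $\rho$. For $\eta\in(0,1)$ set $\varepsilon=(m+\log(n/\eta))/n$. Then any fixed $\mu$ with $256\,\varepsilon\,\mathcal D(\mu)\le1$ satisfies (3) with probability at least $1-\eta$.*

By (1), the choice $\mu=256\varepsilon$ is always allowed. Neither $\mu$ nor $\nu$ enters the algorithm. Condition (3) concerns only the clean sample and does not require independence, which leads to the following extension of the consistency results of [1, 2].

**Theorem 2.** *Let $(x_i)$ be stationary and ergodic with marginal $\rho$, and let $m_n/n\to0$ and $\delta_n\to0$. Almost surely, for every sequence of $(m_n,\delta_n)$-corruptions and every compact $C\subset X$,*
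$$\sup_{x\in C}|\hat F(x)-F_\rho(x)|\to0,\qquad \sup_{x\in X_\rho\cap C}d_K(x,\hat X)\to0,\qquad \sup_{x\in\hat X\cap C}d_K(x,X_\rho)\to0,$$
*where $\sup\emptyset=0$. In particular, if $X$ is compact, $\hat X\to X_\rho$ in Hausdorff distance.*

*Conversely, suppose $X$ has at least two points and $m_n/n+\delta_n\not\to0$. Then no estimator converges pointwise in probability to $F_\rho$ for all $\rho$ and all corruptions of i.i.d. samples.*

For rates we use the source condition of [2], with powers of $T$ taken on $\operatorname{Ran}P$:
$$\sup_{x\in X}\|T^{-s/2}PK_x\|^2\le A. \tag{5}$$
Since $\lambda/(\sigma+\lambda)\le(\lambda/\sigma)^s$, it implies $B_x(\lambda)\le A\lambda^s$.

**Theorem 3.** *Let $0<s<1$. Assume (5), or only that $B_x(\lambda)\le A\lambda^s$ for all $x$ and $\lambda$. For an i.i.d. sample, with probability at least $1-\eta$, every $(m,\delta)$-corruption gives*
$$\sup_{x\in X}|\hat F(x)-F_\rho(x)|\le32A\Big(\frac{256A}{1-s}\cdot\frac{m+\log(n/\eta)}{n}\Big)^{\frac s{1-s}}+(32A+64)\,\delta^{\frac{2s}{1+s}} .$$

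Two remarks are in order. First, no eigenvalue condition is needed, and up to order $\log n$ outliers leave the rate unchanged. Second, for clean data the exponent $s/(1-s)$ comes from concentration in terms of the largest leverage score, a device familiar from Nyström methods [17]. The main point of the theorem is that the outlier fraction $m/n$ enters with the same exponent and with no logarithm.

Theorem 1 also gives rates for the set itself.

**Corollary 1.** *Let $K$ be the Laplacian kernel on $\mathbb R^d$, let $\delta=0$, and let the sample be i.i.d. Suppose that, for some $a,k>0$, every Euclidean ball of radius $r\le1$ centered in $X_\rho$ has mass at least $ar^k$. There are constants $C_1(a,k)$ and $C_2(d)$ such that, if $\tau=C_1\varepsilon^{1/k}<1/C_2$, then with probability at least $1-\eta$*
$$X_\rho\subset\{\hat F\ge1-\tau\}\subset\{x:\operatorname{dist}(x,X_\rho)\le C_2\tau\},$$
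*where dist is the Euclidean distance.*

Finally, polynomially many subsamples suffice in (2).

**Proposition 2.** *Fix a sample in $X_\rho$ satisfying (3), an $(m,\delta)$-corruption of it, and $\xi\in(0,1]$. Let $\tilde F$ be the lower median of $F_S$ over $M$ independent uniform draws of $S$. With probability at least $1-(1+(3/\xi)^{2n})e^{-M/32}$, we have $\tilde F\le F_\rho$, and $\tilde F$ satisfies (4) with $4\xi$ added to the right side.*

## 5 Theoretical Analysis: Lower Bounds

Fix $s\in(0,1)$ and $b\in(0,1]$. Let $\mathcal P$ be the class of distributions which satisfy (5) with a sufficiently large absolute constant $A$, and for which the eigenvalues of $T$ satisfy $\sigma_j\le j^{-1/b}$. Below, $c>0$ and $n_0$ depend only on $s$ and $b$. Samples are i.i.d., and estimators may be randomized and may know all the parameters.

**Theorem 4.** *Let $n\ge n_0$, $0\le m\le n$ and $0\le\delta\le1$.*

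*(i) For the Laplacian kernel on $\mathbb R^d$ and any estimator $F$, there are $\rho\in\mathcal P$ and an $(m,0)$-corruption such that, with probability at least $1/4$,*
$$\|F-F_\rho\|_\infty\ge c\Big(\frac{m+\log n}{n}\Big)^{\frac s{1-s}}.$$

*(ii) There is a kernel $K^\star$ satisfying Assumption 1, depending only on $s$, with the following property. For any estimator $F$ there are $\rho\in\mathcal P$ and an $(m,\delta)$-corruption such that, with probability at least $1/4$,*
$$\|F-F_\rho\|_\infty\ge c\Big(\frac{m+\log n}{n}\Big)^{\frac s{1-s}}+c\,\delta^{\frac{2s}{1+s}}.$$

Thus the order of the bound in Theorem 3, including its logarithm, cannot be improved under its hypotheses. Faster polynomial decay of the eigenvalues does not help. The term in $\delta$ is optimal in the worst case over kernels, and we do not claim that it is optimal for the Laplacian kernel.

Our last result concerns filters applied to the full operator $\hat T=\frac1n\sum_iK_{z_i}\otimes K_{z_i}$. It covers Tikhonov regularization, spectral cut-off, Landweber iteration and kernel PCA, with any data dependent tuning.

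**Theorem 5.** *Let $K=K^\star$ and $1\le m\le n/8$. There is $\rho\in\mathcal P$ such that every sample from $X_\rho$ has an $(m,0)$-corruption for which*
$$\sup_x\big|\langle r(\hat T)K_x,K_x\rangle-F_\rho(x)\big|\ge c\,(m/n)^s$$
*for all nondecreasing $r:[0,1]\to[0,1]$ with $r(0)=0$. If $r$ ranges only over the Tikhonov filters $\sigma/(\sigma+\lambda)$, the same statement holds with $c\,(m/n)^{s/(1+s)}$.*

## 6 Conclusions

Spectral support estimation remains universally consistent for ergodic samples under any vanishing amount of corruption, provided a vanishing bound on that amount is known. Regularization absorbs the small perturbations, and the median over subsamples removes the outliers. For independent samples under the source condition, the resulting rate is minimax optimal in the worst case over kernels. The optimal dependence on $\delta$ for specific kernels remains open.

## Supplementary Material

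### A Proof of Proposition 1

Let $y_1,\dots,y_N$ be the draws, put $\kappa=N\lambda$, and define
$$R_j=\Big(I+\kappa^{-1}\sum_{l\le j}K_{y_l}\otimes K_{y_l}\Big)^{-1},\qquad t_0=0,\qquad t_{j+1}=t_j+\frac1{\kappa+\psi(t_j)}.$$
Then $R_N=\lambda(U_N+\lambda)^{-1}$. We show by induction that $\mathbb ER_j\preceq(I+t_jU)^{-1}$. The case $j=0$ is trivial.

Write $Q=(I+t_jU)^{-1}$, $\Delta=t_{j+1}-t_j$ and $k=K_{y_{j+1}}$. By the Sherman–Morrison formula, for $v\in\mathcal H$,
$$\langle R_{j+1}v,v\rangle=\min_a\big\{\langle R_j(v-ak),v-ak\rangle+\kappa|a|^2\big\}.$$
Choose the scalar $a=\Delta\langle Qv,k\rangle$. The pair $(a,k)$ is independent of $R_j$, and $\Delta(\kappa+\langle Qk,k\rangle)\le1$. The induction hypothesis therefore gives
$$\mathbb E\big[\langle R_{j+1}v,v\rangle\mid k\big]\le\langle Q(v-ak),v-ak\rangle+\kappa|a|^2\le\langle Qv,v\rangle-\Delta|\langle Qv,k\rangle|^2 .$$
Averaging over $k$,
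$$\mathbb ER_{j+1}\preceq Q-\Delta\,QUQ\preceq(I+t_{j+1}U)^{-1}.$$
The last step uses spectral calculus and the fact that $t\mapsto(1+t\sigma)^{-1}$ lies above its tangent at $t_j$. This completes the induction.

It remains to show that $t_N\ge t$. Since $0\preceq U\preceq I$, the function $(1+u)\psi(u)$ is nondecreasing, and it equals $1$ at $u=0$. Hence $t_{j+1}-t_j\le1/\psi(t_j)\le1+t_j$. For $u\in[t_j,t_{j+1}]$ it follows that
$$\psi(u)\ge\frac{1+t_j}{1+u}\,\psi(t_j)\ge\tfrac12\psi(t_j).$$
Thus $1=(t_{j+1}-t_j)(\kappa+\psi(t_j))\le\int_{t_j}^{t_{j+1}}(\kappa+2\psi)$. Summing over $j$ and using the hypothesis,
$$\int_0^{t_N}(\kappa+2\psi)\ge N\ge\int_0^t(\kappa+2\psi),$$
so $t_N\ge t$. ∎

### B Proofs of Theorem 1 and Proposition 2

**Step 1: good subsamples.** Call $S$ *good* if $S\in\mathcal G^N$ and $\frac1N\sum_ld_K(x_{i_l},z_{i_l})^2\le8\delta^2$. We have $\mathbb P(S\notin\mathcal G^N)\le Nm/n\le1/8$. The variable $\frac1N\sum_l\mathbf 1_{\{i_l\in\mathcal G\}}d_K(x_{i_l},z_{i_l})^2$ has mean at most $\delta^2$. By Markov's inequality, $S$ is good with probability at least $3/4$.

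Let $F^0_{S,\lambda}$ be the Tikhonov estimator computed from the clean points $x_{i_l}$. We claim that, for good $S$ and all $\lambda>0$,
$$F^0_{S,\lambda}-32\delta^2/\lambda\le F_S\le F_\rho. \tag{6}$$
For a coefficient vector $a$, put
$$e(a)=\Big\|K_x-\sum_la_lK_{z_{i_l}}\Big\|,\qquad e_0(a)=\Big\|K_x-\sum_la_lK_{x_{i_l}}\Big\|.$$
The ridge regression identity reads
$$1-F_{S,\lambda}(x)=\min_a\{e(a)^2+N\lambda|a|^2\}\le1,$$
and likewise for $F^0_{S,\lambda}$ with $e_0$. By Cauchy–Schwarz, $|e(a)-e_0(a)|\le\sqrt{8N}\,\delta|a|$. With $\omega=8\delta^2/\lambda$, a second application gives
$$e_0(a)^2\le(1+\omega)\big(e(a)^2+N\lambda|a|^2\big),\qquad e(a)^2\le(1+\omega)\big(e_0(a)^2+N\lambda|a|^2\big). \tag{7}$$

The clean points lie in $X_\rho$, so $1-F_\rho(x)\le e_0(a)^2$ for all $a$. Minimizing the right side of the first inequality in (7) gives $1-F_\rho(x)\le1-F_{S,\lambda}(x)+\omega$. As $\lambda$ is arbitrary, $F_S\le F_\rho$.

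Adding $N\lambda|a|^2$ to the second inequality in (7) and minimizing gives
$$1-F_{S,\lambda}\le(1+\omega)(1-F^0_{S,2\lambda})\le1-F^0_{S,2\lambda}+\omega .$$
Hence $F_S\ge F^0_{S,2\lambda}-16\delta^2/\lambda$, and replacing $\lambda$ by $\lambda/2$ proves (6). Since most subsamples are good, $\hat F\le F_\rho$.

**Step 2: removing $m$ points.** Assume (3). Let $\pi$ be the empirical measure of $(x_i)_{i\in\mathcal G}$, with $U$ and $\psi$ as in Proposition 1. For $y\in X_\rho$, Cauchy–Schwarz and (1) give
$$K_y\otimes K_y\preceq\langle(T+\mu)^{-1}K_y,K_y\rangle\,(T+\mu)\preceq\mathcal D(\mu)(T+\mu).$$
Therefore
$$U+\mu\succeq T_n+\mu-\frac mn\mathcal D(\mu)(T+\mu)\succeq\tfrac14(T+\mu).$$
The inequality between the outer terms persists when $\mu$ is increased. Inverting,
$$(I+tU)^{-1}\preceq4(I+tT)^{-1}\qquad(0<t\le1/\mu). \tag{8}$$
In particular $\int_0^{1/\mu}\psi\le4\mathcal D(\mu)$. Since $N\ge n/(16m)\ge16\mathcal D(\mu)$, we get $\frac2N\int_0^{1/\mu}\psi\le\frac12$.

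**Step 3: the median.** Fix $x\in X$ and $\nu\ge\mu$. Conditionally on $S\in\mathcal G^N$, the points $x_{i_l}$ are independent with law $\pi$. Their empirical operator satisfies $U_N=PU_NP$, so
$$F_\rho(x)-F^0_{S,\lambda}(x)=\langle\lambda(U_N+\lambda)^{-1}PK_x,PK_x\rangle\ge0 .$$
By Step 2, Proposition 1 applies with $\lambda=\nu/2$ and $t=1/\nu$. Together with (8), it bounds the conditional mean of this difference by $4B_x(\nu)$. So the event that $S\in\mathcal G^N$ and the difference exceeds $32B_x(\nu)$ has probability at most $1/8$. By (6),
$$\mathbb P_S\Big(F_S(x)\ge F_\rho(x)-32B_x(\nu)-64\delta^2/\nu\Big)\ge\tfrac58. \tag{9}$$
The median obeys the same lower bound. As $x$ and $\nu$ were arbitrary, (4) follows.

**Step 4: independent samples.** We use the following Bernstein inequality [18, Theorem 7.7.1]. Let $Y_i\preceq I$ be independent centered Hermitian matrices, let $V\succeq\sum_i\mathbb EY_i^2$, and put $v=\|V\|$. For $t\ge\sqrt v+1/3$,
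$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(\frac{-t^2/2}{v+t/3}\Big).$$

Put $L=\mathcal D(\mu)$, $u_i=(T+\mu)^{-1/2}K_{x_i}$, $\Sigma=T(T+\mu)^{-1}$ and $Y_i=\Sigma-u_i\otimes u_i$. Then
$$\|u_i\|^2\le L,\qquad\operatorname{tr}\Sigma\le L,\qquad \mathbb EY_i=0,\qquad Y_i\preceq I,\qquad\mathbb EY_i^2\preceq L\Sigma .$$
The second condition in (3) is immediate, and the first is equivalent to $\sum_iY_i\preceq\frac n2I$. If $L\le1/2$ this always holds, because $Y_i\preceq\Sigma\preceq LI$.

Otherwise take $V=nL\Sigma'$, where $\Sigma'$ is $\Sigma$ with one largest eigenvalue raised to $1$. Then $v=nL$ and $\operatorname{tr}V/v\le L+1$. Since $n\ge256L$, the value $t=n/2$ is allowed. The failure probability is at most
$$4(L+1)\exp\Big(\frac{-n}{8L+4/3}\Big)\le n\,e^{-n/(11L)}\le\eta .$$
If $T$ has infinite rank, apply this argument to the projections of the $u_i$ onto the first $J$ eigenvectors of $T$. The same bounds hold, and the failure events increase to the original one as $J\to\infty$. ∎

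**Proof of Proposition 2.** Let $\underline F(x)$ be the largest $t$ with $\mathbb P_S(F_S(x)\ge t)\ge5/8$. By (9), $\underline F$ satisfies (4).

Let $w_x$ be the projection of $K_x$ onto the span of $K_{z_1},\dots,K_{z_n}$. Each $F_S(x)$ is a 2-Lipschitz function of $w_x$, and hence so are $\underline F(x)$ and $\tilde F(x)$. The vectors $w_x$ lie in a unit ball of real dimension at most $2n$, so some $(3/\xi)^{2n}$ or fewer of them form a $\xi$-net of the rest.

By Hoeffding's inequality, at each net point $\tilde F\ge\underline F$ except with probability $e^{-M/32}$. If this holds at all net points, then $\tilde F\ge\underline F-4\xi$ on $X$. Likewise, more than half of the draws are good except with probability $e^{-M/32}$, and in that case $\tilde F\le F_\rho$. ∎

### C Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** We apply Birkhoff's theorem, in its scalar and Hilbert space valued forms [19]. Almost surely:

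- $\|T_n-T\|\to0$;
- $\frac1n\sum_{i\le n}B_{x_i}(\nu)\to\int B_y(\nu)\,d\rho(y)$ for all rational $\nu>0$;
- the frequency of each set in a countable base of $X$ converges to its measure.

We work on this event, and assume also that all $x_i$ lie in $X_\rho$.

By (1), $\mu_n=\max\{2\|T_n-T\|,\,256m_n/n\}$ satisfies (3). With $\nu_n=\max\{\mu_n,\delta_n\}\to0$, Theorem 1 gives
$$0\le F_\rho(x)-\hat F(x)\le32B_x(\nu_n)+64\delta_n\to0\qquad\text{for every }x .$$
The functions are uniformly Lipschitz, so the convergence is uniform on compact sets.

Next, use $F_\rho(x_i)=1$ and the Lipschitz bound for the indices in $\mathcal G$ to get
$$a_n:=\frac1n\sum_i\big(1-\hat F(z_i)\big)\le\frac{32}n\sum_iB_{x_i}(\nu_n)+66\delta_n+\frac{m_n}n .$$
Hence $\limsup a_n\le32\int B_y(\nu)\,d\rho(y)$ for each rational $\nu>0$. Letting $\nu\to0$ shows that $a_n\to0$. By Markov's inequality, $\hat\tau\le\sqrt{a_n}\to0$.

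Fix $x\in X_\rho$ and $r>0$. For large $n$, the fraction of the $x_i$ within distance $r$ of $x$ is bounded away from zero. At most $m_n+n\delta_n^2/r^2+n\hat\tau=o(n)$ indices have $d_K(x_i,z_i)>r$ or $z_i\notin\hat X$. Thus $d_K(x,\hat X)\le2r$ eventually. Distance functions are 1-Lipschitz, so the second limit follows.

For the third limit, note that $\hat X\subset\{F_\rho\ge1-\hat\tau\}$. On the compact set $\{x\in C:d_K(x,X_\rho)\ge r\}$, the continuous function $F_\rho$ is bounded away from $1$. So $\hat X$ eventually misses this set.

For the converse, choose $p\in(0,1/2)$ such that $\max\{m_n/n,\delta_n^2/4\}\ge2p$ infinitely often. Take $y\ne y'$. Let $\rho_0$ be the point mass at $y$, and let $\rho_1$ put mass $p$ at $y'$ and $1-p$ at $y$. Along the subsequence, since $d_K\le2$, a sample from $\rho_1$ can be corrupted into $(y,\dots,y)$ with probability tending to one. This is also the clean sample from $\rho_0$, while $F_{\rho_0}(y')<1=F_{\rho_1}(y')$. ∎

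**Proof of Theorem 3.** We have $\mathcal D(\mu)\le A\mu^{s-1}/(1-s)$. So Theorem 1 applies with $\mu=(256A\varepsilon/(1-s))^{1/(1-s)}$. Take $\nu=\max\{\mu,\delta^{2/(1+s)}\}$ in (4). ∎

**Proof of Corollary 1.** Here $d_K(x,y)^2\le2|x-y|$. For $y\in X_\rho$ and $f\in\mathcal H$, averaging over the ball of radius $r\le1$ gives
$$|f(y)|\le\sqrt{2r}\,\|f\|+(ar^k)^{-1/2}\langle Tf,f\rangle^{1/2}.$$
Hence
$$B_y(\lambda)=\sup_{f\ne0}\frac{|f(y)|^2}{\|f\|^2+\langle Tf,f\rangle/\lambda}\le2r+\frac{\lambda}{ar^k}.$$
Together with $\beta\le1$, this yields $\beta(\lambda)\le(2+1/a)\lambda^{1/(k+1)}$. The previous proof, restricted to $x\in X_\rho$ and with $s=1/(k+1)$, gives the first inclusion.

The space $\mathcal H$ is the Sobolev space of order $(d+1)/2$, with an equivalent norm. For $x\notin X_\rho$ let $r=\min\{1,\operatorname{dist}(x,X_\rho)\}$. Rescaling a smooth bump gives $f$ with $f(x)=1$, $Pf=0$ and $\|f\|^2\le C_2/r$. Therefore $1-\hat F(x)\ge\|(I-P)K_x\|^2\ge r/C_2$, which gives the second inclusion. ∎

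### D Proofs of Theorems 4 and 5

We verify (5) as follows. Suppose $P$ has finite rank and is a sum of at most three mutually orthogonal projections $\Pi_l$, with $a_l\Pi_l\preceq T$ for each $l$. Then $T\succeq\frac13\sum_la_l\Pi_l$, and operator monotonicity of $t^s$ gives
$$\|T^{-s/2}PK_x\|^2\le3\sum_la_l^{-s}\|\Pi_lK_x\|^2. \tag{10}$$
The notation $\lesssim$ hides absolute constants.

**A family of distributions for the Laplacian kernel.** Given $p>0$, let $h=p^{s/(1-s)}$ and $q=e^{-h}$. There are $p_0\le1/4$ and $\gamma>0$, depending on $s$ and $b$, such that $p\le p_0$ and $1\le J\le p^{-\gamma}$ imply
$$4Jp\le1,\qquad J^{1+s}p^s\le1,\qquad4Jh(2J+1)^{1/b}\le1. \tag{11}$$
Place $y_0,\dots,y_{2J}$ on a line with spacing $h$, and write $k_i=K_{y_i}$. For $\Lambda\subset\{1,\dots,J\}$, let $\rho_\Lambda$ have mass $1/(4J)$ at each of $y_2,y_4,\dots,y_{2J}$, and mass $p$ at $y_{2j-1}$ for each $j\in\Lambda$. The remaining mass, at least $1/2$, is at $y_0$. For $1\le j\le J$ define
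$$u_j=k_{2j}-q^2k_{2j-2},\qquad v_j=(q+q^{-1})k_{2j-1}-k_{2j-2}-k_{2j}.$$

Since $\langle k_i,k_l\rangle=q^{|i-l|}$, we have $u_j\perp k_l$ for $l\le2j-2$, and $v_j\perp k_l$ for $l\ne2j-1$. So $k_0$, the $u_j$ and the $v_j$ are mutually orthogonal. The squared norms $\|u_j\|^2=1-q^4$ and $\|v_j\|^2=q^{-2}-q^2$ are comparable to $h$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto the spans of $k_0$, of all the $u_j$, and of the $v_j$ with $j\in\Lambda$. Then $P=\Pi_0+\Pi_1+\Pi_2$, and
$$F_{\rho_\Lambda}(y_{2j-1})=\begin{cases}1,&j\in\Lambda,\\1-\tanh h,&j\notin\Lambda.\end{cases} \tag{12}$$

We check that $\rho_\Lambda\in\mathcal P$. Expanding $\langle f,u_j\rangle$ and $\langle f,v_j\rangle$ in values of $f$ and using the masses of the atoms, we obtain
$$\|\Pi_0f\|^2\lesssim\langle Tf,f\rangle,\qquad\|\Pi_1f\|^2\lesssim\frac Jh\langle Tf,f\rangle,\qquad\|\Pi_2f\|^2\lesssim\frac1{ph}\langle Tf,f\rangle .$$
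Fix $x\in\mathbb R^d$ and let $g_i=K(x,y_i)$, so that $|g_{i+1}-g_i|\le h$. Then $|\langle K_x,u_j\rangle|\le4h$, whence $\|\Pi_1K_x\|^2\lesssim Jh$.

The ratios $g_{i\pm1}/g_i$ lie in $[q,q^{-1}]$. Their product is at most $1$, because the distance to $x$ is convex along the line. Therefore $D_i=(q+q^{-1})g_i-g_{i-1}-g_{i+1}\ge0$. Telescoping,
$$\sum_{i=1}^{2J-1}D_i\le2J(q+q^{-1}-2)+2h\le4Jh^2+2h\le3h .$$
As $\langle K_x,v_j\rangle=D_{2j-1}$, we get $\|\Pi_2K_x\|^2\lesssim h$. By (10) and (11),
$$\|T^{-s/2}PK_x\|^2\lesssim1+J^{1+s}h^{1-s}+p^{-s}h^{1-s}\le3 .$$
Finally, $T$ has rank at most $2J+1$ and $\sigma_1\le1$. Restricting its quadratic form to $k_0^\perp$ shows that $\sigma_2\le1-q^{4J}\le4Jh$. The eigenvalue condition follows from (11).

**Proof of Theorem 4(i).** It suffices to obtain the terms in $m$ and in $\log n$ separately.

For $m\ge1$, take $J=1$ and $p=p_0m/n$. Replacing every copy of $y_1$ by $y_0$ turns a sample from $\rho_{\{1\}}$ into a sample from $\rho_\emptyset$. By Markov's inequality, this needs at most $m$ replacements with probability at least $3/4$, and the adversary does it whenever it can.

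On the transformed sample, by (12), the estimate is at distance at least $\frac12\tanh h$ from one of the two targets. For a fixed one of them this happens with probability at least $1/2$. Under the corresponding distribution, the error is at least $\frac12\tanh h\ge c(m/n)^{s/(1-s)}$ with probability at least $1/4$.

For the logarithm we use clean data, with $J=\lceil n^{\gamma/2}\rceil$ and $p=\gamma\log n/(8n)$. These values are admissible for large $n$. Draw $j$ uniformly from $\{1,\dots,J\}$ and sample from $\rho_\Lambda$, where $\Lambda$ omits only $j$. By (12), an estimate with error below $\frac12\tanh h$ identifies $j$.

Let $Z$ count the indices $l\in\Lambda$ for which $y_{2l-1}$ is not observed. Then
$$\mathbb EZ=(J-1)(1-p)^n\ge(J-1)n^{-\gamma/4}\to\infty .$$
The indicators making up $Z$ are negatively correlated, so $\mathbb P(Z=0)\le1/\mathbb EZ\le1/2$ for large $n$. Given the sample, $j$ is uniform on the $Z+1$ unobserved indices. Every rule therefore misses $j$ with probability at least $1/4$. Since $\tanh h\ge c(\log n/n)^{s/(1-s)}$, the claim follows. ∎

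**The kernel $K^\star$.** For each $\theta\in\{2^{-i}:i\ge1\}$ take a copy of $\mathbb R^4$ with orthonormal basis $e_0,\dots,e_3$. Put $e_1'=\sqrt{1-\theta^s}\,e_1+\theta^{s/2}e_2$, and form the block of four unit vectors
$$o=e_0,\qquad y=\sqrt{1-\theta}\,e_0+\sqrt\theta\,e_1,\qquad y'=\sqrt{1-\theta}\,e_0+\sqrt\theta\,e_1',\qquad w=\frac{e_2+e_3}{\sqrt2}.$$
They are linearly independent, so the linear kernel on the block is completely regular.

Let $X$ be the disjoint union of these blocks and of $\mathbb R$ with the Laplacian kernel. Let $K^\star$ be the given kernel on each piece and zero between different pieces. Its Hilbert space is a countable orthogonal sum, and Assumption 1 holds. The distributions $\rho_\Lambda$ on $\mathbb R$ remain in $\mathcal P$.

In the block with parameter $\theta\le2^{-1/b}$, let $\rho$ be uniform on $\{o,y\}$ and $\rho'$ uniform on $\{o,y'\}$. For $\rho'$, the range of $P$ is spanned by $e_0$ and $e_1'$, and
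$$\tfrac12\,e_0\otimes e_0\preceq T,\qquad\tfrac\theta4\,e_1'\otimes e_1'\preceq T,\qquad|\langle K_x,e_1'\rangle|^2\le\theta^s\quad(x\in X).$$
So (10) gives (5) with constant $18$. Also $T$ has rank two and $\sigma_2\le\theta$. The same holds for $\rho$ with $e_1$ in place of $e_1'$. Thus $\rho,\rho'\in\mathcal P$, and
$$d_K(y,y')^2\le2\theta^{1+s},\qquad F_\rho(w)=0,\qquad F_{\rho'}(w)=\theta^s/2 .$$

**Proof of Theorem 4(ii).** The first term follows from the construction for (i). For $\delta>0$, take the largest dyadic $\theta\le2^{-1/b}$ with $2\theta^{1+s}\le\delta^2$. Moving every copy of $y'$ to $y$ is a $(0,\delta)$-corruption, and it turns a sample from $\rho'$ into a sample from $\rho$. Under one of the two distributions, the error at $w$ is at least $\theta^s/4\ge c\,\delta^{2s/(1+s)}$ with probability at least $1/2$. Using whichever construction gives the larger term proves the claim. ∎

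**Proof of Theorem 5.** Put $\epsilon=m/n$. Sample from $\rho'$ and replace $m$ points by one point $z$ of another piece. Then $K_z$ is an eigenvector of $\hat T$ with eigenvalue $\epsilon$, and $F_{\rho'}(z)=0$. So the error at $z$ is $r(\epsilon)$.

Moreover $PK_w=(\theta^s/2)^{1/2}e_1'$ and $(I-P)K_w\in\ker\hat T$. So the error at $w$ is
$$\frac{\theta^s}2\big\langle(I-r(\hat T))e_1',e_1'\big\rangle,\qquad\text{where}\quad\langle\hat Te_1',e_1'\rangle\le\theta .$$
Take the largest dyadic $\theta\le\min\{2^{-1/b},\epsilon/2\}$. By Markov's inequality, the spectral measure of $e_1'$ gives mass at least $1/2$ to $[0,\epsilon]$. For nondecreasing $r$, the larger of the two errors is at least
$$\max\big\{r(\epsilon),\ \theta^s(1-r(\epsilon))/4\big\}\ge\theta^s/8\ge c\,\epsilon^s .$$

For Tikhonov filters, take instead the largest dyadic $\theta\le\min\{2^{-1/b},\epsilon^{1/(1+s)}\}$. If $\lambda\ge\theta$, Jensen's inequality shows that the error at $w$ is at least
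$$\frac{\theta^s}2\cdot\frac\lambda{\lambda+\theta}\ge\frac{\theta^s}4\ge c\,\epsilon^{s/(1+s)}.$$
If $\lambda<\theta$, the error at $z$ is at least $\epsilon/(\epsilon+\theta)\ge\frac12\epsilon^{s/(1+s)}$. ∎
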